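# CONCAVE KERNELS FOR THE RESUBSTITUTION ESTIMATOR OF ENTROPY EXIST EXACTLY IN DIMENSIONS AT MOST SEVEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sample in $\mathbb R^p$, let $\hat I=-\int\log\hat f\,dF_n$, where $\hat f$ is a kernel density estimate and $F_n$ is the empirical distribution. A kernel is called concave if, at a common bandwidth, the value of $\hat I$ for a pooled sample is never below the weighted average of its values for the groups. Equivalently, the estimated mutual information between the observation and a group label is never negative. Among symmetric probability densities $k$ with $0<k(0)<\infty$, a concave kernel is shown to exist if and only if $p\le7$. For $p\ge8$, all kernels are excluded by a convolution inequality. For $p\le7$, a continuous radial kernel is constructed as a scale mixture of exponential kernels. It depends on one small parameter, for which no numerical value is obtained.

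*Key words and phrases:* Entropy, mutual information, kernel density estimation, concavity, weighted positivity, critical dimension.

## 1. Introduction

The subject of this paper is the choice of kernel in the entropy estimator $\hat I=-n^{-1}\sum_i\log\hat f(X_i)$. Joe (1989a) studied it together with $\tilde I=-\int\hat f\log\hat f$, and preferred $\hat I$ in several dimensions, partly because it needs no numerical integration. His purpose was to measure dependence by relative entropies (Joe (1989b)). The simplest such measure is the mutual information between an observation and a group label. Suppose the sample is divided into groups of sizes $n_1,\ldots,n_r$, and $\hat I_j$ is computed from group $j$ with the same kernel and bandwidth. The resulting estimate is
$$\hat\Delta=\hat I-\sum_j (n_j/n)\,\hat I_j. \tag{1.1}$$
The quantity being estimated is nonnegative because entropy is concave. So is the analogue of (1.1) based on $\tilde I$, or on a histogram with fixed cells. Joe designed kernels to remove the leading bias term of $\hat I$. We ask whether a kernel can be designed so that $\hat\Delta\ge0$ for all data. The answer is yes for $p\le7$ and no for $p\ge8$.

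Later work on entropy estimation, such as Hall and Morton (1993) and Berrett *et al.* (2019), concerns rates and efficiency. The work closest to our question comes from the measurement of diversity. Up to a constant, $\hat I$ is the similarity-sensitive entropy of Leinster and Cobbold (2012) evaluated at $F_n$. Gallego-Posada *et al.* (2020) conjectured that this entropy is concave for positive definite similarities that satisfy a multiplicative triangle inequality. Miller (2026) refuted the conjecture with an 18-point example and proved concavity for the Laplace kernel on the line. These results do not say in which dimensions some kernel succeeds.

Our proof connects the question with weighted positivity, a property of elliptic operators introduced by Maz'ya (1979) in the study of boundary regularity. Eilertsen (1999) examined it for ordinary differential operators, and Eilertsen (2000, 2001) for the kernels $|x|^{-a}$. He showed that it fails for a range of $a$ when $p\ge8$. The positivity for $p\le7$ that underlies our Lemma 4.2, and its digamma condition, are also due to him; we prove the uniform version that we need. The kernels $|x|^{-a}$ are neither bounded nor integrable, so they settle neither half of our problem. What is new here is an obstruction that applies to every kernel, and the construction of a bounded integrable kernel in the borderline dimension.

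The theorem and a lemma that reduces concavity to a quadratic inequality are given in Section 2. The cases $p\ge8$ and $p\le7$ are treated in Sections 3 and 4, respectively.

## 2. Concavity of the estimator

Let $\hat f(x)=(nh^p)^{-1}\sum_i k((x-X_i)/h)$. The following assumptions are made on the kernel.

A. $k:\mathbb R^p\to[0,\infty)$ is a Borel function with $\int k=1$.

B. $k(u)=k(-u)$ and $k(0)>0$.

Continuity, radial symmetry and product form are not assumed. We call $k$ *concave* if $\hat\Delta\ge0$ for every finite sample, ties allowed, and every division into groups. It is *strictly concave* if, in addition, $\hat\Delta=0$ only when all groups have the same empirical distribution. Neither property depends on $h$, since the data can be rescaled. Multiplying $k$ by a constant does not change $\hat\Delta$.

For $b>7$ and $0\le\epsilon\le1$, put
$$A(u)=\int_0^u\min(\epsilon v_+,\,b-1)\,dv,\qquad m(\lambda)=e^{-\lambda-A(-\log\lambda)},\qquad k^{(\epsilon)}(x)=\int_0^\infty e^{-\lambda|x|}m(\lambda)\,d\lambda. \tag{2.1}$$

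**THEOREM 2.1.** (i) *If $p\ge8$, no kernel satisfying* A *and* B *is concave.*

(ii) *For each $b>7$ there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $p\le7$, a constant multiple of $k^{(\epsilon)}$ satisfies* A *and* B *on $\mathbb R^p$ and is strictly concave. This kernel is continuous, decreasing in $|x|$, and $O(|x|^{-b})$ at infinity.*

If $k$ is continuous, the negative values of $\hat\Delta$ in (i) occur on an open set of samples, so they are not an effect of ties.

For a concave kernel, $\hat\Delta$ lies between $0$ and the entropy of the group proportions. The upper bound holds because $\hat f\ge(n_j/n)\hat f_j$, where $\hat f_j$ is the density estimate from group $j$. Merging groups cannot increase $\hat\Delta$. Also, $F_n$ is the average of the leave-one-out empirical distributions, so at fixed $h$ the mean $E\hat I$ is nondecreasing in $n$ for every sampling distribution.

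Both parts of the theorem use the function
$$M(y,z)=k(y-z)\{k(y)+k(z)\}-k(y)k(z). \tag{2.2}$$
We write $M\succeq0$ if every finite matrix $(M(y_i,y_j))$ is positive semidefinite.

**LEMMA 2.1.** *Let $k\ge0$ satisfy* B. *Then $k$ is concave if and only if $M\succeq0$. If $k(y-z)$ and $M(y,z)$ are strictly positive definite, then $k$ is strictly concave.*

PROOF. For a finite set $T$, let $K=(k(x-y))_{x,y\in T}$ and $\Phi(w)=\sum_xw_x\log(Kw)_x$. With $h=1$, $\hat I$ equals $-\Phi$ at the empirical weights. Since $\Phi$ is continuous, $k$ is concave exactly when $\Phi$ is convex on the simplex for every $T$. This is equivalent to convexity on the positive orthant, because $\Phi(w)-s\log s$, with $s=\sum w_x$, is homogeneous of degree one.

Fix $w>0$ and put $u=Kw$. The second derivative of $\Phi$ in the direction $v$ is
$$\Phi''(v)=2\sum_x v_x(Kv)_x/u_x-\sum_xw_x(Kv)_x^2/u_x^2 .$$
Suppose $Kv/u=K\beta$ coordinatewise. Then $v^TK\beta=\sum_y\beta_yu_y(K\beta)_y$, and substituting $u_y=\sum_xk(y-x)w_x$ gives
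$$\Phi''(v)=\sum_xw_x\sum_{y,z}\beta_y\beta_z\,M(y-x,z-x). \tag{2.3}$$

Let $\Phi$ be convex. If $Kv_0=0$, then $\Phi''(v+tv_0)=\Phi''(v)+2tv_0^T(Kv/u)$ for all real $t$, so $v_0\perp Kv/u$. Division by $u$ therefore maps the range of $K$ into itself, and hence onto itself. Thus every $\beta$ occurs in (2.3). Taking $0\in T$ and letting $w$ tend to the unit mass at $0$ gives $M\succeq0$.

Conversely, let $M\succeq0$. If $K$ is invertible, (2.3) applies to every $v$. This proves convexity, and also the last assertion of the lemma. In general, increase $k(0)$ by $\delta>0$. This adds $2\delta k(y)1\{y=z\}+\delta^21\{y=z=0\}\succeq0$ to $M$, and makes $K$ invertible for small $\delta$. Now let $\delta\to0$. ∎

The lemma excludes the usual kernels in every dimension. Rescale a concave $k$ so that $k(0)=1$.

- The minor of $M$ at $\{0,y\}$ gives $k(y)^4\le2k(y)-k(y)^2$. Hence every concave kernel satisfies $k\le k(0)$.
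- If $k(y)=0$, then $M(y,y)=0$, so $k(y-z)k(z)=0$ for all $z$. The set $\{k>0\}$ is therefore a subgroup of positive measure, which must be $\mathbb R^p$. This excludes compact support.
- The minor at $\{2x,3x\}$ gives $k(x)-k(3x)\le2\{k(3x)/k(2x)\}^{1/2}$. The normal kernel violates this at $|x|=2$.

The function $M$ is also related to the bias of $\hat I$. With $K_2=\int k^2$, its trace is $\int M(y,y)dy=2k(0)-K_2$. Condition (4.4) of Joe (1989a), which removes the bias term of order $(nh^p)^{-1}$, says that this trace is zero. For a concave kernel the trace is at least $k(0)$.

## 3. Nonexistence for $p\ge8$

**LEMMA 3.1.** *Let $p\ge8$, and let $\varphi\ge0$ on $\mathbb R^p$ satisfy $0<\int\varphi^2<\infty$. Then*
$$\int\varphi^2\,(\varphi*\varphi)<\frac12\Big(\int\varphi^2\Big)^2. \tag{3.1}$$

PROOF. For $p>8$, write points as $(x,x')$ with $x\in\mathbb R^8$, and let $\bar\varphi(x)^2=\int\varphi(x,x')^2dx'$. The Cauchy–Schwarz inequality gives $(\varphi*\varphi)(x,x')\le(\bar\varphi*\bar\varphi)(x)$. So it is enough to treat $p=8$.

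By the Riesz rearrangement inequality (Lieb and Loss (2001), Theorem 3.7), the left side of (3.1) does not decrease when $\varphi$ is replaced by its symmetric decreasing rearrangement. The right side is unchanged. We may thus assume that $\varphi$ is radial. Now
$$2\varphi(y)\varphi(x-y)\le\varphi(y)^2\frac{|y|^4}{|x-y|^4}+\varphi(x-y)^2\frac{|x-y|^4}{|y|^4},$$
and the two terms on the right have the same integral in $y$. Multiplying by $\varphi(x)^2$, integrating and symmetrizing gives
$$\int\varphi^2(\varphi*\varphi)\le\frac12\iint\varphi(x)^2\varphi(y)^2\,\frac{|x|^4+|y|^4}{|x-y|^4}\,dx\,dy. \tag{3.2}$$

In $\mathbb R^8\setminus\{0\}$, the Laplacian of $|x|^{-4}$ is $-8|x|^{-6}$, which is harmonic. By the mean value formula for biharmonic functions, the mean of $|x|^{-4}$ over a sphere of radius $r<1$ centred at a unit vector is $1-r^2/2$. Let $r$ be the ratio of the smaller of $|x|,|y|$ to the larger. The average over directions of the fraction in (3.2) is then
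$$(1+r^4)(1-r^2/2)=1-\tfrac12r^2(1-r^2)^2 .$$
This is less than $1$ for $0<r<1$, and (3.1) follows. ∎

PROOF OF THEOREM 2.1(i). Suppose $k$ is concave. Then $k$ and $M$ are bounded. If $Y_1,\ldots,Y_n$ are independent with density $k$, Lemma 2.1 gives $E\sum_{i,j}M(Y_i,Y_j)\ge0$. Dividing by $n^2$ and letting $n\to\infty$,
$$0\le\iint M(y,z)k(y)k(z)\,dy\,dz=2\int k^2(k*k)-K_2^2 .$$
This contradicts Lemma 3.1. ∎

## 4. Construction of a concave kernel for $p\le7$

The hypotheses of Lemma 2.1 pass to subspaces, so we work in $\mathbb R^7$. Write $k=k^{(\epsilon)}$, and write $k(r)$ for its value at $|x|=r$. We study
$$N(y,z)=\frac{M(y,z)}{k(y)k(z)}=k(y-z)\Big\{\frac1{k(y)}+\frac1{k(z)}\Big\}-1 .$$
For small $\epsilon$, the kernel is close to $k^{(0)}(x)=1/(1+|x|)$ on bounded sets. At large scales it resembles a power $|x|^{-a}$, whose exponent drifts slowly from $1$ to $b$. We prove uniform lower bounds for these model kernels, and then join them by the standard device of localizing a quadratic form.

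The constants $c,C>0$ below may depend on $b$, but not on $\epsilon$ or on the scale. For $R\ge1$, let
$$\kappa_R(x)=k(Rx)/k(R)=\int_0^\infty e^{-\lambda|x|}m_R(\lambda)\,d\lambda,$$
so that
$$m_R(\lambda)=c_R\exp\{-\lambda/R+A(\log R)-A(\log R-\log\lambda)\},\qquad c_R=\frac{e^{-A(\log R)}}{R\,k(R)}.$$
Since $0\le A'\le b-1$ and $\kappa_R(1)=1$, we have $c\le c_R\le C$ and
$$c\,e^{-\lambda}\min(1,\lambda)^{b-1}\le m_R(\lambda)\le C(1+\lambda)^{b-1}. \tag{4.1}$$
Hence $\kappa_R$, $1/\kappa_R$ and each of their derivatives are bounded, uniformly in $R$, on compact sets away from $0$. The bounds on $c_R$ also give
$$k(r)/k(R)\le CR/r\qquad(r\ge R\ge1), \tag{4.2}$$
and they show that $k(x)=O(|x|^{-b})$ when $\epsilon>0$.

The function $A'$ is $\epsilon$-Lipschitz. So if $\epsilon_n\to0$ and $R_n\to\infty$, there is $a\in[1,b]$ such that, along a subsequence,
$$m_{R_n}(\lambda)\to\lambda^{a-1}/\Gamma(a),\qquad \kappa_{R_n}(x)\to|x|^{-a}. \tag{4.3}$$
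The second limit holds with all derivatives on compact sets away from $0$.

For a function $G(y,z)$ and real $g,g'$, write $G[g,g']=\iint G(y,z)g(y)g'(z)\,dy\,dz$ and $G[g]=G[g,g]$. In this notation, a function of one variable is evaluated at $y-z$. Let $e_\lambda(x)=e^{-\lambda|x|}$. For $\lambda>0$, its Fourier transform is a fixed multiple of
$$w_\lambda(\xi)=\lambda(\lambda^2+|\xi|^2)^{-4}.$$
Put $\|g\|^2=e_1[g]$. This is a norm on the Sobolev space $H^{-4}$, and $e_\lambda[g]\le\lambda\|g\|^2$ for $\lambda\ge1$.

**LEMMA 4.1.** *Let $g,g'\in L^2$ be supported in compact sets $D,D'$, and let $G$ be smooth near $D\times D'$.*

(i) *For $\lambda\ge0$,*
$$|(Ge_\lambda)[g,g']|\le C_G\,e_{\lambda\vee1}[g]^{1/2}\,e_{\lambda\vee1}[g']^{1/2}.$$
*For fixed $D,D'$, the constant $C_G$ is at most a multiple of a fixed $C^r$ norm of $G$ near $D\times D'$.*

(ii) *If $D=D'$ and $G(y,y)>0$ on $D$, there are $\delta>0$ and $\Lambda_0\ge1$, independent of $g$, such that $(Ge_\lambda)[g]\ge\delta e_\lambda[g]$ for $\lambda\ge\Lambda_0$.*

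PROOF. Cut $G$ off and write it as a Fourier integral of the functions $e^{i\eta\cdot y}e^{i\eta'\cdot z}$. For $\lambda\ge1$ we have $w_\lambda(\xi+\eta)\le(1+|\eta|)^8w_\lambda(\xi)$. The Cauchy–Schwarz inequality then gives (i) for $\lambda\ge1$. The same bound holds with $e_\lambda$ on the left replaced by any function whose transform is bounded in modulus by $w_\lambda$.

For $\lambda<1$, replace $e_\lambda$ by $\zeta e_\lambda$, where $\zeta\in C_c^\infty$ equals $1$ on $D-D'$. The function $w_\lambda$ has constant mass and is at most $|\xi|^{-8}$. So the transform of $\zeta e_\lambda$ is bounded by $Cw_1$, also when $\lambda=0$, and (i) follows.

For (ii), choose $\delta>0$ and a smooth $\phi$ with $\phi(y)^2=G(y,y)-2\delta$ on $D$. By Taylor's formula, there are smooth $G_i$ such that, on $D\times D$,
$$G(y,z)=2\delta+\phi(y)\phi(z)+\sum_i(y_i-z_i)G_i(y,z).$$
The second term contributes $e_\lambda[\phi g]\ge0$. Since $|\nabla w_\lambda|\le Cw_\lambda/\lambda$, the last term contributes $O(\lambda^{-1})e_\lambda[g]$. ∎

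These forms extend by continuity to $H^{-4}$. By (4.1), part (i) and the Cauchy–Schwarz inequality in $\lambda$,
$$\|g\|^2\le C\kappa_R[g],\qquad |(G\kappa_R)[g,g']|\le C_G\,\kappa_R[g]^{1/2}\kappa_R[g']^{1/2}. \tag{4.4}$$

Fix a smooth radial $\chi\ge0$, supported in $e^{-1}<|y|<e$, with $\sum_{j\in\mathbb Z}\chi(e^{-j}y)=1$ for $y\ne0$. Put $\chi_j(y)=\chi(e^{-j}y)$ for $j\ge1$ and $\chi_0=1-\sum_{j\ge1}\chi_j$. We compare $N$ with
$$Q(y,z)=k(y-z)\sum_{j\ge0}\frac{\chi_j(y)\chi_j(z)}{k(e^j)},\qquad Q[g]=\sum_{j\ge0}q_j,\qquad q_j=\frac{k[\chi_jg]}{k(e^j)} .$$

Some care is needed at the origin, where $1/k$ is not smooth. If $F\in C^4[0,\infty)$, the derivatives of $F(|x|)$ of order at most four are $O(|x|^{-3})$ near $0$. So $F(|x|)$ is locally in $H^4(\mathbb R^7)$. This space is an algebra, and by duality $F(|x|)$ multiplies $H^{-4}$ locally, with norm controlled by the $C^4$ norm of $F$.

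As $\epsilon\to0$, the profile of $1/k^{(\epsilon)}$ tends to $1+r$ in $C^4$ on bounded intervals, and $\int(1+\lambda)|m(\lambda)-e^{-\lambda}|\,d\lambda\to0$. Together with Lemma 4.1(i), this shows that for $g,g'$ supported in a fixed ball $B$,
$$\|g/k\|\le C_B\|g\|,\qquad |N[g,g']|\le C_B\|g\|\,\|g'\|,\qquad \|g\|^2\le C_BQ[g], \tag{4.5}$$
and, uniformly in such $g$ as $\epsilon\to0$,
$$|N[g]-N^{(0)}[g]|+|Q[g]-Q^{(0)}[g]|=o(1)\|g\|^2. \tag{4.6}$$
Here the superscript $(0)$ means $\epsilon=0$.

The next lemma is where the restriction on the dimension enters. The counterparts of $N$ and $Q$ for a pure power are
$$N_a=\frac{|y|^a+|z|^a}{|y-z|^a}-1,\qquad Q_a=|y-z|^{-a}\sum_{j\in\mathbb Z}e^{ja}\chi(e^{-j}y)\chi(e^{-j}z).$$

**LEMMA 4.2.** *There is $c>0$ such that $N_a[g]\ge cQ_a[g]$ for all $1\le a<7$ and $g\in C_c^\infty(\mathbb R^7\setminus\{0\})$.*

PROOF. *Diagonalization.* Write $g(e^s\omega)=e^{-7s}\sum_Yg_Y(s)Y(\omega)$ in orthonormal spherical harmonics $Y$ of degree $\ell$. Let $P_\ell(v)$ be the eigenvalue of the kernel $|\omega-e^v\omega'|^{-a}$ on harmonics of degree $\ell$.

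For $0<\operatorname{Re}w<7$, the Fourier transform of $|y|^{w-7}Y(y/|y|)$ is
$$(-i)^\ell2^w\pi^{7/2}\,\frac{\Gamma((\ell+w)/2)}{\Gamma((\ell+7-w)/2)}\,|\xi|^{-w}Y(\xi/|\xi|)$$
(Stein and Weiss (1971), Chapter IV). Applying this to the convolution with $|y|^{-a}$ gives, for $0<\operatorname{Re}w<a$,
$$\int P_\ell(v)e^{wv}dv=S_\ell(w)=\gamma_a\frac{\Gamma(\frac{\ell+w}2)\,\Gamma(\frac{\ell+a-w}2)}{\Gamma(\frac{\ell+7-w}2)\,\Gamma(\frac{\ell+7-a+w}2)},\qquad \gamma_a=\frac{\pi^{7/2}\Gamma(\frac{7-a}2)}{\Gamma(\frac a2)} .$$

Let $\Omega$ be the area of the unit sphere, and put $\tilde P_\ell(v)=P_\ell(v)-\Omega1\{\ell=0,\,v<0\}$. This function decays exponentially at both ends, and its transform is $S_\ell(w)-\Omega1\{\ell=0\}/w$. The form $N_a$ acts on $g_Y$ by convolution with $\tilde P_\ell(v)+\tilde P_\ell(-v)$. The poles cancel on the imaginary axis, so
$$N_a[g]=\frac1{2\pi}\sum_Y\int2\operatorname{Re}S_\ell(i\tau)\,|\hat g_Y(\tau)|^2d\tau. \tag{4.7}$$

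*Positivity of the multiplier.* Let $x=\ell/2$ and $\sigma=\tau/2>0$. Put $\vartheta(t)=\operatorname{Im}\log\Gamma(t+i\sigma)$. This function is concave for $t\ge0$, because $\vartheta'(t)=\sum_{j\ge0}\sigma/\{(t+j)^2+\sigma^2\}$. The argument of $S_\ell(i\tau)$ is $-\Theta$, where
$$\Theta=\vartheta(x+a/2)+\vartheta(x+(7-a)/2)-\vartheta(x)-\vartheta(x+7/2).$$
By concavity, $0\le\Theta\le\Theta_1\le\Theta_2$, where
$$\Theta_1=2\vartheta(x+\tfrac74)-\vartheta(x)-\vartheta(x+\tfrac72),\qquad \Theta_2=2\vartheta(x+2)-\vartheta(x)-\vartheta(x+4).$$
The number $\Theta_2\in[0,\pi)$ is the argument of $(x+i\sigma)(x+1+i\sigma)(x+2-i\sigma)(x+3-i\sigma)$. The real part of this product is
$$\sigma^4+(2x^2+6x-1)\sigma^2+x(x+1)(x+2)(x+3).$$
Hence $\Theta<\pi/2$ if $\ell\ge1$ or $\sigma>1$.

Now let $\ell=0$ and $\sigma\le1$. Since $\vartheta(0)=\vartheta(1)-\pi/2$, Gauss's integral for the digamma function $\Psi$ gives
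$$\frac\pi2-\Theta_1=\int_0^\infty\rho(t)\frac{\sin\sigma t}{t}\,dt,\qquad \rho(t)=\frac{2e^{-7t/4}-e^{-t}-e^{-7t/2}}{1-e^{-t}} .$$
The function $\rho$ has the sign of the concave function $2-e^{3t/4}-e^{-7t/4}$. It is therefore positive up to some $t_0\in(0,1)$ and negative afterwards. The ratio $\sin(\sigma t)/t$ is at least its value at $t_0$ for $t<t_0$, and at most that value for $t>t_0$. Moreover,
$$\int_0^\infty\rho=\Psi(1)+\Psi(\tfrac72)-2\Psi(\tfrac74)=\tfrac25+4\log2-\pi=0.0309\ldots>0. \tag{4.8}$$
It follows that $\pi/2-\Theta\ge c\sigma$. As $|S_0(i\tau)|\sim\Omega/\tau$, the function $\operatorname{Re}S_0(i\tau)$ also has a positive limit at $\tau=0$. Clearly $S_\ell(0)>0$ for $\ell\ge1$. Thus the multiplier in (4.7) is positive everywhere.

*Uniformity in $a$.* The function $\operatorname{Re}S_\ell(i\tau)/\gamma_a$ extends continuously to $(a,\tau)\in[1,7]\times\mathbb R$, with value $1$ at $a=7$. For $\ell=0$, this holds because $wS_0(w)/\gamma_a$ is jointly analytic near $w=0$ and real for real $w$. By Stirling's formula, $S_\ell(i\tau)/\gamma_a\sim|(\ell+i\tau)/2|^{a-7}$ as $\ell+|\tau|\to\infty$, uniformly in $a$. Put $V_\ell(\tau)=(1+\ell+|\tau|)^{a-7}$. Compactness, and Stirling's formula once more, give
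$$\operatorname{Re}S_\ell(i\tau)\ge c\gamma_aV_\ell(\tau),\qquad 0<S_\ell(a/2+i\tau)\le C\gamma_aV_\ell(\tau). \tag{4.9}$$

The kernel $E=|y|^{a/2}|z|^{a/2}|y-z|^{-a}$ has multiplier $S_\ell(a/2+i\tau)$. Also $Q_a[g]=\sum_jE[\theta(s-j)g]$, where $s=\log|y|$ and $\theta(s)=e^{-as/2}\chi(e^s)$. Parseval's identity for Fourier series and the Cauchy–Schwarz inequality give
$$\sum_j\big|\{\theta(\cdot-j)g_Y\}^\wedge(\tau)\big|^2\le C\int|\hat\theta(\eta)|\,|\hat g_Y(\tau-\eta)|^2d\eta .$$
Since $V_\ell(\tau)\le(1+|\eta|)^6V_\ell(\tau-\eta)$, we obtain $Q_a[g]\le C\gamma_a\sum_Y\int V_\ell|\hat g_Y|^2$. The lemma follows from (4.7) and (4.9). ∎

**LEMMA 4.3.** *$N^{(0)}-cQ^{(0)}\succeq0$ for some $c>0$.*

PROOF. We have $N^{(0)}=k^{(0)}(y-z)Z(y,z)$, where $Z=1+|y|+|z|-|y-z|$. The representation $|x|=c\int(1-\cos\xi\cdot x)|\xi|^{-8}d\xi$ gives
$$Z[g]=\hat g(0)^2+c\int|\hat g(\xi)-\hat g(0)|^2|\xi|^{-8}d\xi .$$
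For $\phi\in C_c^\infty$, Plancherel's formula and the Cauchy–Schwarz inequality then give
$$\Big(\int\phi g\Big)^2\le C\Big\{\phi(0)^2+\int|\xi|^8|\hat\phi|^2\Big\}Z[g].$$
Take $\phi=\sum\beta_j(1+e^j)^{1/2}\chi_j$. The fourth derivatives of $\chi_j$ have squared $L^2$ norm $O(e^{-j})$, and only neighbouring supports overlap. The expression in braces is therefore at most $C\sum\beta_j^2$.

Choosing $\beta_j=(1+e^j)^{1/2}\int\chi_jg$ shows that $Z-c\sum_j(1+e^j)\chi_j(y)\chi_j(z)\succeq0$. Multiply by the positive definite function $k^{(0)}(y-z)$ and use the Schur product theorem. ∎

Fix $0<c_0\le e^{-b}$ such that Lemmas 4.2 and 4.3 hold with $c=2c_0$.

**LEMMA 4.4.** *For every integer $L\ge1$ there is $\epsilon_L>0$ with the following property. If $\epsilon\le\epsilon_L$, and $g\in C_c^\infty$ is supported in $|y|\le e^L$ or in $e^{t-1}\le|y|\le e^{t+L}$ for some integer $t\ge1$, then $N[g]\ge c_0Q[g]$.*

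PROOF. Otherwise there are counterexamples $g_n$ with $\epsilon_n\to0$. By Lemma 4.3, (4.5) and (4.6), their supports cannot stay in a fixed ball. So we may assume that $t_n\to\infty$. Constants in this proof may depend on $L$.

Rescale by $R_n=e^{t_n}$, and pass to a subsequence satisfying (4.3). Then $g_n$ is supported in $D=\{e^{-1}\le|y|\le e^L\}$. We may take $\|g_n\|=1$, and we have
$$\int_0^\infty(G_ne_\lambda)[g_n]\,m_{R_n}(\lambda)\,d\lambda<\Big(\int g_n\Big)^2, \tag{4.10}$$
where
$$G_n(y,z)=\frac1{\kappa_{R_n}(y)}+\frac1{\kappa_{R_n}(z)}-c_0\sum_j\frac{\chi(e^{-j}y)\chi(e^{-j}z)}{\kappa_{R_n}(e^j)} .$$
Near $D\times D$, the functions $G_n$ converge with all derivatives to the function $G$ obtained by putting $|x|^{-a}$ in place of $\kappa_{R_n}$. We have $G(y,y)\ge(2-c_0e^b)|y|^a>0$.

Apply Lemma 4.1(ii) to $G$ and Lemma 4.1(i) to $G_n-G$. This gives $\delta>0$ and $\Lambda_0$ such that $(G_ne_\lambda)[g_n]\ge\delta e_\lambda[g_n]$ for $\lambda\ge\Lambda_0$ and large $n$. So (4.10) remains true when the integral is stopped at any $\Lambda>\Lambda_0$. The integral over $(0,\Lambda_0)$ and the right side of (4.10) are bounded. Hence
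$$\limsup_n\int_{\Lambda_0}^\Lambda e_\lambda[g_n]\,\lambda^{a-1}d\lambda\le C, \tag{4.11}$$
with $C$ independent of $\Lambda$.

For $|\xi|\ge\Lambda$ we have $\int_{\Lambda_0}^\Lambda w_\lambda(\xi)\lambda^{a-1}d\lambda\ge c(\Lambda-\Lambda_0)w_1(\xi)$. Therefore
$$\limsup_n\int_{|\xi|\ge\Lambda}w_1|\hat g_n|^2\le C/(\Lambda-\Lambda_0).$$
The $\hat g_n$ are locally bounded and equicontinuous, because the $g_n$ are bounded in $H^{-4}$ and have a common compact support. A subsequence thus converges in $H^{-4}$ to some $g$ supported in $D$, with $\|g\|=1$.

By (4.11), $\int_{\Lambda_0}^\infty e_\lambda[g]\lambda^{a-1}d\lambda<\infty$. The integral $\int_{\Lambda_0}^\infty w_\lambda(\xi)\lambda^{a-1}d\lambda$ is infinite if $a\ge7$, and is of exact order $(1+|\xi|)^{a-7}$ if $a<7$. Consequently $a<7$ and $g\in H^{(a-7)/2}$.

In the stopped form of (4.10), let $n\to\infty$ and then $\Lambda\to\infty$. Lemma 4.1(i) justifies both limits, and the result is $N_a[g]\le c_0Q_a[g]$. The same lemma shows that $N_a$ and $Q_a$ are continuous in the $H^{(a-7)/2}$ norm for supports in a fixed annulus. By mollification, Lemma 4.2 applies to $g$ and gives $N_a[g]\ge2c_0Q_a[g]$. Thus $Q_a[g]=0$, which forces $g=0$. This is a contradiction. ∎

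**LEMMA 4.5.** *For $g\in C_c^\infty$ and $i,j\ge0$, $|N[\chi_ig,\chi_jg]|\le Ce^{-|i-j|}(q_iq_j)^{1/2}$.*

PROOF. Let $i\le j$ and $g_j(y)=e^{7j}(\chi_jg)(e^jy)$. By (4.4), $q_j=\kappa_{e^j}[g_j]\ge c\|g_j\|^2$. If $j\le2$, the bound follows from (4.5). If $i\ge1$ and $j-i\le2$, rescale by $e^j$ and use (4.4), with Lemma 4.1(i) at $\lambda=0$ for the constant term of $N$.

It remains to treat $j-i\ge3$. Put $\delta=e^{i-j}$ and $\kappa=\kappa_{e^j}$. Then
$$N(e^iy,e^jz)=\Big\{\frac{\kappa(z-\delta y)}{\kappa(z)}-1\Big\}+\Big\{\frac{k(e^j)}{k(e^i)}\,\kappa(z-\delta y)\Big\}\frac1{\kappa_{e^i}(y)} .$$
For $|y|\le e$ and $e^{-1}\le|z|\le e$, the point $z-\delta y$ stays away from $0$. By (4.1) and (4.2), both expressions in braces are smooth there, with all derivatives $O(\delta)$. Also $\|g_i/\kappa_{e^i}\|\le C\|g_i\|$, by smoothness if $i\ge1$ and by (4.5) if $i=0$. Lemma 4.1(i) with $\lambda=0$ gives the bound $C\delta\|g_i\|\|g_j\|$. ∎

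PROOF OF THEOREM 2.1(ii). Let $g\in C_c^\infty$ and $L\ge3$. For $t\in\mathbb Z$, put $g^{(t)}=\sum\chi_jg$, the sum being over $j\ge0$ with $t\le j<t+L$. Then
$$\frac1L\sum_tN[g^{(t)}]=\sum_{i,j}\Big(1-\frac{|i-j|}L\Big)_+N[\chi_ig,\chi_jg].$$
By Lemma 4.5, this differs from $N[g]$ by at most $C_1Q[g]/L$, where $C_1$ does not depend on $L$ or $\epsilon$.

If $t<j<t+L-1$, then $\chi_jg^{(t)}=\chi_jg$. Hence $\sum_tQ[g^{(t)}]\ge(L-2)Q[g]$. For $\epsilon\le\epsilon_L$, Lemma 4.4 now gives
$$N[g]\ge\{c_0(1-2/L)-C_1/L\}\,Q[g].$$
Fix $L$ so large that the factor in braces is at least $c_0/2$, and take $\epsilon_0=\epsilon_L$. Since $N$ and $Q$ are continuous functions, $N-c_0Q/2\succeq0$.

The function $k(y-z)$ is strictly positive definite, being a mixture of exponential kernels. So is $Q$, because $\sum\chi_j=1$. Hence $N$ and $M$ are strictly positive definite on $\mathbb R^7$ and on its subspaces, and Lemma 2.1 gives strict concavity. Finally, $k$ is continuous, decreasing in $|x|$ and $O(|x|^{-b})$ with $b>7$. It can therefore be normalized to a density on $\mathbb R^p$ for every $p\le7$. ∎

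## 5. Discussion

We have determined the dimensions in which a kernel can make $\hat I$ share the concavity of the entropy that it estimates. Joe's estimator $\tilde I$ has this property for every kernel, so from dimension eight onwards, avoiding numerical integration by using $\hat I$ necessarily sacrifices it. The obstruction comes from the requirement that $k$ be a density. The nonintegrable function $1/(1+|x|)$ satisfies $M\succeq0$ in every dimension, since $1+|y|+|z|-|y-z|$ is always positive semidefinite.

The margin in dimension seven is the small number (4.8), and the compactness argument in Lemma 4.4 gives no value for $\epsilon_0$. Theorem 2.1(ii) is thus an existence result, and we make no claim about the accuracy of the resulting estimator. It would be useful to have a fully numerical kernel for $p=7$, and to know the largest dimension in which a product kernel can be concave. For $p\ge8$, it also remains to find how close to zero the worst value of $\hat\Delta$ can be brought.
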